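# On the Safe Weight of Neighbors' Gradients in P2P Personalized Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the P3 algorithm of Basmadjian et al., each peer trains its own model. It gives weight $\mu$ to its own gradient, and weight $1-\mu$ to the neighbors' gradients that arrive in time and pass a distance filter. We ask how large $1-\mu$ can be before the peers can keep one another away from stationarity forever. We answer this for smooth losses, exact gradients and small constant steps.

Our main result concerns convex losses of arbitrary dimension and conditioning, adversarial message arrivals, and graphs of maximum degree $\Delta\to\infty$. The critical value of $1-\mu$ is then

$$(1+o(1))\sqrt{\frac{2}{e\ln\Delta}}.$$

Below it, every local gradient tends to zero. Above it, P3 can oscillate forever, even on strongly convex losses with a common minimizer. Without convexity, the critical value is $\Theta(\Delta^{-1/2})$. If every message arrives, it is exactly $1/2$, with or without convexity.

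## CCS CONCEPTS

• **Computing methodologies → Machine learning**; Distributed algorithms.

## KEYWORDS

Personalized models, gradient sharing, message scheduling, stability thresholds.

## 1 INTRODUCTION

Peer-to-peer (P2P) personalized learning lets devices help each other without a server and without agreeing on one model. Many such algorithms exchange models and minimize a joint objective [2, 3]. P3 [1], designed for mobile devices, works differently. A peer broadcasts only a gradient, computed at its own model. It discards received gradients that are far from its own, averages the others, and mixes this average into its step. It also proceeds without waiting for all its neighbors.

This creates a feedback loop. A neighbor's gradient pushes a peer away from its minimizer, and the peer then broadcasts a larger gradient, which pushes other peers. The analysis in [1] follows a single peer and treats accepted gradients as a bounded bias. It ends with an error floor that depends on the filter, and leaves open whether the loop dies out.

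We therefore ask: *how much weight can a peer safely give to its neighbors' gradients?*

A natural guess is that a peer is safe as long as it keeps the majority of the weight. This is correct when all messages arrive. Under the arrival rule of P3, however, no fixed $\mu<1$ is safe on all graphs. A descent argument shows that a neighbor weight of order $\Delta^{-1/2}$ is safe on graphs of maximum degree $\Delta$. For convex losses much more is possible, and we determine how much, including the leading constant.

Our contributions, all for smooth losses, exact gradients and small constant steps, are the following.

- For convex losses, we prove that all local gradients vanish under every arrival pattern if $\Delta\ge3$ and $\big(\frac{1-\mu}{\mu}\big)^2<\frac{2}{e(2+\ln\Delta)}$. No similarity between the peers is assumed.
- We prove that the constant $2/e$ is optimal as $\Delta\to\infty$. In our counterexamples all peers are honest and share one minimizer, and only the arrivals are adversarial. The dimension and condition number grow with $\Delta$.
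- We show that the threshold falls to $\Theta(\Delta^{-1/2})$ without convexity.
- We quantify the benefit of waiting. If peers hear from a fraction $\theta$ of their neighbors, then $1/\theta$ replaces $\Delta$, up to constant factors in the thresholds. If they hear from all neighbors, the threshold is exactly $\mu=1/2$.

Section 2 gives the setting, and Section 3 the convergence guarantees. Section 4 presents our method for building non-convergent executions. Section 5 evaluates the resulting thresholds, Section 6 reviews related work, and Section 7 concludes. The proofs are in Appendix A.

## 2 PRELIMINARIES

### 2.1 Problem Setting

The peers are the vertices of a finite, connected, undirected graph with at least one edge and maximum degree at most $\Delta$. Peer $i$ has a neighborhood $\mathcal N_i$, a local loss $f_i:\mathbb R^d\to\mathbb R$ and an initial model $w_i^0$. The initial models are arbitrary, which covers any local pre-training. We write
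$$F=\max_i\big(f_i(w_i^0)-\inf f_i\big).$$

### 2.2 The P3 Algorithm

Fix a personalization parameter $\mu\in(0,1)$, a filter threshold $\sigma>0$ and a learning rate $\gamma>0$. In round $t\ge0$, peer $i$ performs two steps.

- **Communication step.** It broadcasts $g_i^t=\nabla f_i(w_i^t)$, and receives $g_j^t$ for $j$ in some set $\mathcal R_i^t\subseteq\mathcal N_i$.
- **Update step.** It accepts those $j\in\mathcal R_i^t$ with $\|g_i^t-g_j^t\|^2<\sigma$. Let $\bar g_i^t$ be the mean of the accepted gradients, or $0$ if there are none. It sets
$$w_i^{t+1}=w_i^t-\gamma\big(\mu g_i^t+(1-\mu)\bar g_i^t\big)=w_i^t-h\big(g_i^t+\varepsilon\bar g_i^t\big).\tag{1}$$

Here $h=\gamma\mu$, and $\varepsilon=(1-\mu)/\mu$ is the *neighbor weight*. Note that $1-\mu\sim\varepsilon$ as $\varepsilon\to0$.

The family $(\mathcal R_i^t)$ is the *schedule*. It has *quorum* $\theta\in(0,1]$ if every non-empty $\mathcal R_i^t$ has at least $\theta|\mathcal N_i|$ elements. Every schedule has quorum $1/\Delta$.

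### 2.3 Safe Weights

Consider a class of graphs, losses and schedules. A weight $\varepsilon$ is *safe* for the class if, for all graphs and losses in it and every $\sigma$, all sufficiently small $\gamma$ have the following property: for all initial models and all schedules in the class, $g_i^t\to0$ for every $i$. The *threshold* of the class is the supremum of its safe weights.

## 3 THEORETICAL GUARANTEES

### 3.1 Assumptions

**Assumption 1** (Smoothness). *Each $f_i$ is bounded below and has an $L$-Lipschitz gradient.*

**Assumption 2** (Convexity). *Each $f_i$ is convex.*

Assumption 2 is used only where stated.

### 3.2 Convergence Analysis

The filter may leave very few gradients in the average. The first lemma shows that this does little harm, because the filter keeps the closest ones. Let $b_i^t$ be the mean of $\|g_j^t\|$ over all $j\in\mathcal R_i^t$, or $0$ if this set is empty.

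**Lemma 1.** *For every $\sigma$,*
$$\langle g_i^t,\bar g_i^t\rangle\ge-\|g_i^t\|\,b_i^t\qquad\text{and}\qquad\|\bar g_i^t\|\le2\|g_i^t\|+b_i^t .$$

A descent argument then gives our baseline.

**Theorem 1** (non-convex convergence). *Let Assumption 1 hold and let the schedule have quorum $\theta$. If $\rho:=\varepsilon/\sqrt\theta<1$ and $h\le(1-\rho)/(16L)$, then every peer satisfies*
$$\sum_{t\ge0}\|g_i^t\|^2\le\frac{2F}{h(1-\rho)}.$$

One large gradient can be used by $\Delta$ peers at once, which costs a factor $\sqrt\Delta$ in $\ell^2$. In $\ell^p$ it costs only $\Delta^{1/p}$. To exploit this, we bound how much gradient descent amplifies a perturbation in $\ell^p$. For a sequence of vectors, write $\|g\|_p=(\sum_{t=1}^T\|g_t\|^p)^{1/p}$.

**Lemma 2.** *Let $f$ satisfy Assumptions 1 and 2, and let $0<h\le1/L$. Suppose that $w_t=w_{t-1}-h(g_{t-1}+u_t)$, where $g_t=\nabla f(w_t)$ and the $u_t$ are arbitrary. For all $T\ge1$ and $2<p<\infty$,*
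$$\|g\|_p^2\le\Big(1+\frac p4\Big)\|u\|_p^2+\frac{2\,(f(w_0)-\inf f)}{h}.$$

Balancing the two factors gives the positive half of our main result.

**Theorem 2** (convex convergence). *Let Assumptions 1 and 2 hold, and let $h\le1/L$. Consider either of the following cases.*

*(a) The schedule is arbitrary and $\Delta\ge3$. Put $p=2\ln\Delta$ and $\rho=\frac e2(2+\ln\Delta)\,\varepsilon^2$.*

*(b) The schedule has quorum $\theta$. Put $p=4+2\ln(1/\theta)$ and $\rho=8(4+\ln(1/\theta))\,\varepsilon^2$.*

*If $\rho<1$, then every peer satisfies*
$$\Big(\sum_{t\ge1}\|g_i^t\|^p\Big)^{2/p}\le\frac{4F}{h(1-\rho)}.$$
*In particular, $g_i^t\to0$.*

*Limit of the collaboration.* These bounds have no error floor, and do not involve $\sigma$, the dimension or the number of peers. For strongly convex losses, they imply that peer $i$ converges to the minimizer of $f_i$. This is the model it would have reached alone. So with exact gradients and strongly convex losses, safe collaboration changes the path but not the limit.

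## 4 METHODOLOGY FOR NON-CONVERGENCE

We reduce the design of a non-convergent network to the design of one periodic curve for one peer.

### 4.1 Relay Orbits

Let $f$ satisfy Assumption 1, and let $x:\mathbb R\to\mathbb R^d$ be a non-constant periodic $C^1$ curve. Put
$$g(s)=\nabla f(x(s)),\qquad u(s)=-\dot x(s)-g(s).$$
Thus $u$ is the input a peer needs in order to follow $x$, and $g$ is what it broadcasts meanwhile.

We call $(f,x)$ a *relay orbit of size $Q$ for the weight $\varepsilon$* if there are orthogonal matrices $R_1,\dots,R_Q$, shifts $\tau_1,\dots,\tau_Q\in\mathbb R$ and a margin $\xi>0$ such that
$$\max_{q\le Q}\ \big\langle n,\ \varepsilon R_q\,g(s+\tau_q)-u(s)\big\rangle\ge\xi\quad\text{for all }s\text{ and all unit vectors }n.\tag{2}$$
In words, rotated and shifted copies of the peer can supply its input with room to spare.

We say that P3 *oscillates* on a network if, for all sufficiently small $\gamma$, there are initial models and a schedule such that:

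- every peer receives and accepts exactly one gradient per round;
- no peer's model converges;
- $\limsup_t\|g_i^t\|\ge\sqrt\sigma/5$ for every $i$.

**Lemma 3.** *Let $(f,x)$ be a relay orbit of size $Q$ for $\varepsilon$, and let $\sigma>0$. Then P3 with weight $\varepsilon$ oscillates on some network of maximum degree at most $3Q$. Its losses have the form $f_i(w)=c^2f(U_i^\top w/c)$, with $c>0$ and $U_i$ orthogonal.*

### 4.2 Non-Convergent Executions

**Lemma 4.** *Fix $\eta\in(0,1)$. For all large integers $\ell$ and all $\varepsilon\ge(1+\eta)^2\sqrt{2/(e\ell)}$, there is a relay orbit for $\varepsilon$ of size $O_\eta(\ell^6e^\ell)$, in dimension $O_\eta(\ell^2)$. Its loss is strongly convex with minimizer $0$.*

The idea is as follows. The loss is a sum of Huber functions whose time scales decrease geometrically. A weak input loads the coordinates in turn, from slow to fast, and their gradients add up to a short, strong burst. About $e^\ell$ neighbors with staggered bursts can then sustain an input for $e^\ell$ times the length of one burst.

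Let $A(z)$ be the squared input at time $e^{-\ell z}$ before the burst. The loop closes roughly when
$$A(z)<\frac{\varepsilon^2\ell}{2}\int_{-\infty}^{z+1}A .$$
Profiles close to $e^z$ achieve this once $\varepsilon^2\ell/2>1/e$.

**Theorem 3** (non-convergence). *Let $\sigma>0$. All losses below satisfy Assumption 1.*

*(a) Fix $\eta>0$ and let $\Delta$ be large enough in terms of $\eta$. If $\varepsilon\ge(1+\eta)\sqrt{2/(e\ln\Delta)}$, then P3 oscillates on some network of maximum degree at most $\Delta$. Its losses are strongly convex, have a common minimizer, and have dimension $O_\eta(\ln^2\Delta)$.*

*(b) If $\Delta\ge10^4$ and $\varepsilon\ge100/\sqrt\Delta$, then P3 oscillates on some network of maximum degree at most $\Delta$, with non-convex losses on $\mathbb R^2$.*

*(c) If $\mu\le1/2$, then $\varepsilon$ is unsafe for two peers with loss $w^2/2$, even when every message arrives.*

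**Remark 1.** In part (a), the common minimizer is also the only critical point of any non-zero combination of the losses with non-negative coefficients. So the failure persists for the personalized objectives of [1]. The gradients keep returning to the scale of the filter radius $\sqrt\sigma$, however small the step.

## 5 EVALUATION OF THE THRESHOLDS

We now combine Theorems 1–3. For the quorum bounds we use Theorem 3 with $\Delta=\lfloor1/\theta\rfloor$, so that one message per round meets the quorum.

**Corollary 1** (main result). *Under Assumption 1, the thresholds for $\varepsilon=(1-\mu)/\mu$ are as follows.*

| Graphs and schedules | Convex losses | All smooth losses |
|---|---|---|
| Degree at most $\Delta\to\infty$, any schedule | $(1+o(1))\sqrt{2/(e\ln\Delta)}$ | $\Theta(\Delta^{-1/2})$ |
| Any graph, quorum $\theta\to0$ | $\Theta\big(1/\sqrt{\ln(1/\theta)}\big)$ | $\Theta(\sqrt\theta)$ |
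| Any graph, every message arrives | $1$ | $1$ |

The sufficient conditions are not asymptotic. Theorems 2(a) and 1 certify the following values of $\mu$, and all larger ones, for arbitrary schedules.

| $\Delta$ | 10 | 100 | 300 | $10^6$ |
|---|---|---|---|---|
| Convex losses | 0.708 | 0.750 | 0.764 | 0.823 |
| All smooth losses | 0.760 | 0.910 | 0.946 | 0.9991 |

The experiments of [1] use $\mu=0.5$, which is exactly the worst-case boundary when every message arrives.

## 6 RELATED WORK

The P2P methods of [2, 3] exchange models and descend a joint objective. In weighted gradient averaging [5–7], collaborators evaluate their gradients at the receiver's model, so the loop studied here does not arise. Time-varying row-stochastic mixing is treated in [8], for the task of learning one common model.

Apart from [1], the closest work is the all-for-all algorithm of Even, Massoulié and Scaman [4]. It also mixes gradients computed at the senders' models, and its analysis covers stochastic gradients. That analysis takes a fixed mixing matrix $\Lambda\Lambda^\top$ and views the iteration as gradient descent on a related function. The matrix in (1) is in general neither fixed nor symmetric, and it depends on the state. We know of no earlier threshold for gradient sharing in this situation.

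Our proofs borrow several ideas. Small-gain arguments are established in distributed optimization [9]. Lemma 2 is a discrete estimate of maximal-regularity type, whose continuous $L^2$ prototype is due to Brézis [10]. We use it as a tool and claim no priority for it. Its proof goes through a weighted inequality in the style of Fefferman and Stein [11] and the maximal theorem of [12]. The moving reference vector adapts an idea from last-iterate analyses [13, 14].

Logarithmic losses from many time scales are familiar from last-iterate lower bounds [15], and are related to the failure of maximal regularity in the supremum norm [16]. The schedule in Lemma 3 is the extremal aiming rule of Krasovskii and Subbotin [17]. Its graph is a finite approximation of a compact group, in the spirit of [18]. The constant $1/e$ is the classical oscillation threshold for differential equations with a deviating argument [19].

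## 7 CONCLUSION

With exact gradients and small steps, a majority weight on one's own gradient makes P3 safe when every message arrives. Under adversarial arrivals, the safe neighbor weight must shrink with the degree. It is asymptotically $\sqrt{2/(e\ln\Delta)}$ for convex losses, and of order $\Delta^{-1/2}$ for general smooth losses.

These are worst-case results, and the networks of Lemma 3 are very large. The thresholds for random arrivals, fixed dimension or bounded condition number remain open, as does the effect of gradient noise.

## A PROOFS OF THEORETICAL RESULTS

### A.1 Proof of Lemma 1

We drop the round index. Suppose some gradient is accepted. Every accepted gradient is closer to $g_i$ than every rejected one. Hence the mean of $\|g_j-g_i\|$ over the accepted $j$ is at most its mean over $\mathcal R_i$. By the triangle inequality,
$$\|\bar g_i-g_i\|\le\|g_i\|+b_i .$$
This also holds when nothing is accepted, since then $\bar g_i=0$. Both claims follow on writing $\bar g_i=g_i+(\bar g_i-g_i)$. □

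By Jensen's inequality, a schedule with quorum $\theta$ also satisfies, for every $p\ge1$,
$$(b_i^t)^p\le\frac1{\theta|\mathcal N_i|}\sum_{j\in\mathcal N_i}\|g_j^t\|^p.\tag{3}$$

### A.2 Proof of Theorem 1

Fix $T$, and let all sums run over $0\le t\le T$. Let $X^2=\max_j\sum_t\|g_j^t\|^2$, attained at peer $i$. By (3), $\sum_t(b_i^t)^2\le X^2/\theta$. Lemma 1, Cauchy–Schwarz and $\varepsilon\le\rho<1$ give
$$\sum_t\langle g_i^t,g_i^t+\varepsilon\bar g_i^t\rangle\ge(1-\rho)X^2,\qquad\sum_t\|g_i^t+\varepsilon\bar g_i^t\|^2\le(1+2\varepsilon+\rho)^2X^2\le16X^2 .$$
Summing the smoothness inequality for $f_i$ along (1) yields
$$h(1-\rho)X^2-8Lh^2X^2\le F .$$
Since $8Lh\le(1-\rho)/2$, we get $X^2\le2F/(h(1-\rho))$. Now let $T\to\infty$. □

### A.3 Proof of Lemma 2

Write $F_0=f(w_0)-\inf f$ and $v_t=g_t+u_t$.

**Step 1: two consequences of convexity.** Set $z_t=w_t-hg_t$ and $\phi_t=f(w_t)-\frac h2\|g_t\|^2$. Then $z_t-z_{t-1}=-hv_t$. Smoothness gives $\phi_t\ge f(z_t)\ge\inf f$.

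A convex function with $L$-Lipschitz gradient satisfies [20, Theorem 2.1.5]
$$f(w_s)\ge f(w_t)+\langle g_t,w_s-w_t\rangle+\tfrac1{2L}\|g_s-g_t\|^2 .$$
Replacing $1/L$ by $h$ and expanding, we obtain $\phi_s\ge\phi_t+\langle g_t,z_s-z_t\rangle$ for all $s,t$. For $0\le a<b\le T$, it follows that
$$h\sum_{t=a+1}^b\langle g_t,v_t\rangle\le\phi_a-\phi_b\le h\sum_{t=a+1}^b\langle g_a,v_t\rangle .$$
Therefore
$$\sum_{t=a+1}^b\langle g_t-g_a,v_t\rangle\le0,\qquad\sum_{t=1}^b\langle g_t,v_t\rangle\le\frac{F_0}h.\tag{4}$$

**Step 2: blocks.** Fix positive weights $\omega_1,\dots,\omega_T$. Define
$$\beta_a=\max_{a\le b\le T}\frac{\omega_a+\dots+\omega_b}{b-a+1},\qquad\beta_{T+1}=0 .$$
Let $b(a)$ be the largest maximizer, and call $J_a=\{a,\dots,b(a)\}$ a block. Maximality of $b(a)$ gives $\beta_{b(a)+1}<\beta_a$.

Let $t\in J_a$ with $t>a$. The mean of $\omega$ on $\{t,\dots,b(a)\}$ is at least $\beta_a$, because the preceding part of $J_a$ has mean at most $\beta_a$. Extending this interval past $b(a)$ strictly lowers its mean. Hence $\beta_t\ge\beta_a$ and $J_t\subseteq J_a$.

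So $J_a\setminus\{a\}$ is a union of $k\ge0$ consecutive blocks $J_{t_1},\dots,J_{t_k}$, starting at $t_1=a+1$. They satisfy
$$\beta_{t_1}\ge\dots\ge\beta_{t_k}\ge\beta_a,\qquad\sum_j(\beta_{t_j}-\beta_a)|J_{t_j}|=\beta_a-\omega_a.\tag{5}$$

**Step 3: a weighted inequality.** Put $c_t=\frac12\big(\beta_t+\omega_t+(\beta_{t+1}-\beta_t)_+\big)$. We claim that for every $a$ and every vector $m$,
$$\sum_{t\in J_a}\big(\omega_t\|g_t\|^2-c_t\|u_t\|^2\big)\le\beta_a|J_a|\,\|m\|^2+2\beta_a\sum_{t\in J_a}\langle g_t-m,v_t\rangle.\tag{6}$$

We use downward induction on $a$. The argument includes the case $k=0$, and hence the base case $a=T$. Write
$$\beta=\beta_a,\qquad D=g_a-m,\qquad\alpha_j=1-\beta/\beta_{t_j}\in[0,1).$$
Apply (6) to each $J_{t_j}$ with the vector $m_j=m+\alpha_jD$. We have
$$\beta_{t_j}(g_t-m_j)=\beta(g_t-m)+(\beta_{t_j}-\beta)(g_t-g_a).$$
The coefficients $\beta_{t_j}-\beta$ are non-negative and non-increasing in $j$. Summation by parts and the first inequality in (4) therefore give
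$$\sum_j\beta_{t_j}\sum_{t\in J_{t_j}}\langle g_t-m_j,v_t\rangle\le\beta\sum_{t\in J_a\setminus\{a\}}\langle g_t-m,v_t\rangle .$$

Next, expanding the squares and using (5),
$$\omega_a\|g_a\|^2+\sum_j\beta_{t_j}|J_{t_j}|\,\|m_j\|^2=\beta|J_a|\,\|m\|^2+2\beta\langle m,D\rangle+\kappa\|D\|^2,$$
where
$$\kappa=\omega_a+\sum_j(\beta_{t_j}-\beta)|J_{t_j}|\,\alpha_j\le\omega_a+(\beta-\omega_a)\alpha_1 .$$
Here we set $\alpha_1=0$ if $k=0$. Thus $0\le\kappa\le\beta$. Also $\kappa\le\omega_a+(\beta_{a+1}-\beta_a)_+$, because $\beta\alpha_1\le\beta_{a+1}-\beta$ when $k\ge1$.

To finish the induction, it remains to show that
$$2\beta\langle m,D\rangle+\kappa\|D\|^2\le2\beta\langle D,v_a\rangle+c_a\|u_a\|^2 .$$
Since $v_a=m+D+u_a$, this is equivalent to
$$(2\beta-\kappa)\|D\|^2+2\beta\langle D,u_a\rangle+c_a\|u_a\|^2\ge0 .$$
It holds because
$$(2\beta-\kappa)\,c_a\ge\tfrac12(2\beta-\kappa)(\beta+\kappa)=\beta^2+\tfrac12\kappa(\beta-\kappa)\ge\beta^2 .$$
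This proves (6).

Now tile $\{1,\dots,T\}$ by consecutive blocks, starting with $J_1$. Their means decrease. Add up (6) over these blocks with $m=0$, and sum by parts using the second inequality in (4). This gives
$$\sum_{t=1}^T\omega_t\|g_t\|^2\le\sum_{t=1}^Tc_t\|u_t\|^2+\frac{2\beta_1F_0}h.\tag{7}$$
By continuity, (7) also holds for non-negative weights.

**Step 4: choice of weights.** Let $r=p/(p-2)$. The Hardy–Littlewood theorem for one-sided maximal averages of a sequence [12] states that
$$\|\beta\|_r\le\frac r{r-1}\|\omega\|_r=\frac p2\|\omega\|_r .$$

The non-negative sequence $\beta_1^r,\dots,\beta_{T+1}^r$ ends at $0$, so its total increase is at most its total decrease. By Step 2, $\beta_{t+1}<\beta_t$ forces $J_t=\{t\}$, and then $\beta_t=\omega_t$. Hence
$$\sum_t(\beta_{t+1}-\beta_t)_+^r\le\sum_t(\beta_{t+1}^r-\beta_t^r)_+\le\sum_t(\beta_t^r-\beta_{t+1}^r)_+\le\sum_t\omega_t^r .$$
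Consequently $\|c\|_r\le(1+p/4)\|\omega\|_r$. Moreover $\beta_1\le\max_t\omega_t\le\|\omega\|_r$.

Take $\omega_t=\|g_t\|^{p-2}$, so that $\|\omega\|_r=\|g\|_p^{p-2}$. Since $1/r+2/p=1$, Hölder's inequality turns (7) into
$$\|g\|_p^p\le\|g\|_p^{p-2}\Big(\big(1+\tfrac p4\big)\|u\|_p^2+\frac{2F_0}h\Big).$$
The lemma follows. □

### A.4 Proof of Theorem 2

Fix $T$ and put
$$X=\max_j\Big(\sum_{t=1}^T\|g_j^t\|^p\Big)^{1/p},\qquad Y=\max_j\Big(\sum_{t=0}^{T-1}\|g_j^t\|^p\Big)^{1/p}.$$
Smoothness gives $\|g_j^0\|^2\le2LF\le2F/h$. Since $p>2$, it follows that $Y^2\le X^2+2F/h$.

Apply Lemma 2 to a peer $i$ attaining $X$, with $u_t=\varepsilon\bar g_i^{t-1}$.

In case (a), $\|\bar g_i^t\|^p\le\sum_{j\in\mathcal N_i}\|g_j^t\|^p$. Hence $\|u\|_p^2\le\varepsilon^2\Delta^{2/p}Y^2=e\,\varepsilon^2Y^2$.

In case (b), Lemma 1 and (3) give $\|u\|_p\le\varepsilon(2+\theta^{-1/p})Y\le4\varepsilon Y$.

In both cases $(1+p/4)\|u\|_p^2\le\rho Y^2$. Therefore $X^2\le\rho X^2+4F/h$. Rearrange and let $T\to\infty$. □

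### A.5 Proof of Lemma 3

Replacing $(f,x)$ by $(c^2f(\cdot/c),cx)$ multiplies $g$, $u$ and $\xi$ by $c$. Condition (2), applied to $n$ and $-n$, rules out $g\equiv0$. So we may assume that $\max_s\|g(s)\|=\sqrt\sigma/3$.

**Step 1: the network.** Let $P$ be the period of $x$. Consider the compact group $\Gamma=O(d)\times\mathbb R/P\mathbb Z$, with a bi-invariant metric and Haar probability measure $\mathrm{vol}$. Write $S_q=(R_q,\tau_q)\in\Gamma$.

Partition $\Gamma$ into finitely many Borel sets of diameter at most $\zeta$, where $\zeta>0$ is chosen below. Let $C_1,\dots,C_N$ be those of positive measure, and fix $K\ge N/\min_a\mathrm{vol}(C_a)$. Form a finite set $V$ with $\lceil K\,\mathrm{vol}(C_a)\rceil$ elements for each cell $C_a$, each labeled by a point of that cell.

Fix $q$ and let $p_{ab}=\mathrm{vol}(C_aS_q\cap C_b)$. By invariance,
$$\sum_bp_{ab}=\mathrm{vol}(C_a),\qquad\sum_ap_{ab}=\mathrm{vol}(C_b).$$
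We can therefore assign the elements of cell $a$ to cells so that at most $\lceil Kp_{ab}\rceil$ go to cell $b$. In total, cell $b$ receives at most $K\,\mathrm{vol}(C_b)+N\le2K\,\mathrm{vol}(C_b)$ elements. Spreading them over the elements of cell $b$ gives a map $\pi_q:V\to V$ that is at most two-to-one. Only pairs with $p_{ab}>0$ are used, so the label of $\pi_q(v)$ is within $2\zeta$ of the label of $v$ multiplied on the right by $S_q$.

The peers are the pairs $(v,\iota)\in V\times\{0,1\}$, labeled as $v$ is. Join $(v,\iota)$ to $(\pi_q(v),1-\iota)$ for every $q$. This graph has no loops, and its maximum degree is at most $3Q$. Keep one connected component.

For a peer $i$ with label $(U,\tau)$, define
$$f_i(w)=f(U^\top w),\qquad x_i(s)=Ux(s+\tau),\qquad u_i(s)=Uu(s+\tau).$$
Then $\nabla f_i(x_i(s))=Ug(s+\tau)$, which is uniformly continuous in the label, uniformly in $s$. For small enough $\zeta$, condition (2) therefore gives
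$$\max_{j\in\mathcal N_i}\big\langle n,\ \varepsilon\nabla f_j(x_j(s))-u_i(s)\big\rangle\ge\xi/2\tag{8}$$
for all $i$, all $s$ and all unit vectors $n$.

**Step 2: the schedule.** Choose $\delta>0$ such that
$$(1+\varepsilon)L\delta\le\xi/8,\qquad L\delta\le\sqrt\sigma/12,\qquad\delta\le\operatorname{diam}x(\mathbb R)/8 .$$
Start at $w_i^0=x_i(0)$, and put $D_i^t=w_i^t-x_i(th)$. We maintain $\|D_i^t\|\le\delta$ for all $i$, by induction on $t$.

Under this hypothesis all gradients have norm less than $\sqrt\sigma/2$, so the filter accepts every message. Deliver to peer $i$ only the message of a neighbor $j$ attaining the maximum in (8), with $s=th$ and $n=D_i^t/\|D_i^t\|$. If $D_i^t=0$, use any $n$. Then $D_i^{t+1}=D_i^t-hy$, where
$$y=\big(g_i^t-\nabla f_i(x_i(th))\big)+\big(\varepsilon g_j^t-u_i(th)\big)+o(1).$$
The last term tends to $0$ with $h$, uniformly in $i$ and $t$, because $\dot x$ is uniformly continuous.

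For small $h$ we thus have $\langle n,y\rangle\ge\xi/4$ and $\|y\|\le C$, where $C$ does not depend on $i$, $t$ or $h$. If $\|D_i^t\|\ge\delta/2$, then
$$\|D_i^{t+1}\|^2\le\|D_i^t\|^2-h\xi\delta/4+C^2h^2 .$$
Otherwise $\|D_i^{t+1}\|\le\delta/2+Ch$. For small $h$, both cases give $\|D_i^{t+1}\|\le\delta$.

In every period, the times $th$ pass within $h$ of every phase. Since $\delta\le\operatorname{diam}x(\mathbb R)/8$, no model converges when $h$ is small. Likewise,
$$\limsup_t\|g_i^t\|\ge\sqrt\sigma/3-\sqrt\sigma/12-o(1)\ge\sqrt\sigma/5 .\qquad\square$$

### A.6 Proof of Lemma 4

Choose $\nu\in(0,1/2)$ and an integer $Z\ge2$ such that
$$(2+8\nu)\Big(\frac1e+\frac{3e}Z\Big)\le\frac{2(1+\eta)}e.\tag{9}$$
All implied constants below depend only on $\eta$, $\nu$ and $Z$.

**Step 1: one coordinate.** Let $\varphi$ be the Huber function with $\varphi(0)=0$ and $\varphi'(y)=\max(-1,\min(1,y/\nu))$. Define
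$$y(s)=\begin{cases}(s+1+2\nu)^2/(4\nu),&-1-2\nu\le s\le-1,\\ \nu-s(1+s),&-1\le s\le0,\\ (2\nu-s)^2/(4\nu),&0\le s\le2\nu,\\ 0,&\text{otherwise.}\end{cases}$$
This function is $C^1$ with a Lipschitz derivative. Put $\chi=\varphi'(y)$ and $\psi=y'+\chi$. Both are Lipschitz and supported in $[-2,1]$.

On $[-1,0]$ we have $\chi=1$ and $\psi(s)=2|s|$. On $[-1-2\nu,-1]$ we have $0\le\psi\le2$. For $v\in[0,1]$ we have $\psi(2\nu v)=-v(1-v)$. Hence
$$\int_0^\infty\psi(-s)^2\,\frac{ds}s\le2+8\nu,\qquad\int_0^\infty\psi(s)^2\,\frac{ds}s=\frac1{12}.\tag{10}$$

**Step 2: the amplitude profile.** Let $\phi(z)=z(Z-z)$, $A(z)=e^z\phi(z)_+$ and $B(z)=\int_{-\infty}^zA$. The function $A$ is Lipschitz and supported in $[0,Z]$.

Fix $z\in[0,Z]$. The standard exponential distribution has mean $1$ and variance $1$, and $\phi''=-2$. Therefore
$$B(z+1)\ge e^{z+1}\int_0^\infty e^{-v}\phi(z+1-v)\,dv=e\big(A(z)-e^z\big).$$
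The set $[z-1,z+1]\cap[0,Z]$ contains a unit interval. The integral of $\phi$ over that interval is at least $\int_0^1\phi\ge Z/3$. So $B(z+1)\ge e^{z-1}Z/3$. Combining the two bounds,
$$A(z)\le\Big(\frac1e+\frac{3e}Z\Big)B(z+1),\qquad B(z+1)\ge B(1)>0.\tag{11}$$

**Step 3: the orbit.** Let $d=Z\ell^2-1$. For $1\le k\le d$, put $\lambda_k=e^{-k/\ell}$ and $a_k=A(k/\ell^2)^{1/2}$. Define
$$f(w)=\sum_{k=1}^da_k^2\lambda_k\,\varphi\Big(\frac{w_k}{a_k\lambda_k}\Big),\qquad x_k(s)=a_k\lambda_k\,y(s/\lambda_k)\quad(-2\le s\le2).$$
The curve $x$ vanishes near $\pm2$, and we extend it with period $4$. The loss $f$ is smooth and convex, with minimizer $0$. On $[-2,2]$,
$$g_k(s)=a_k\,\chi(s/\lambda_k),\qquad u_k(s)=-a_k\,\psi(s/\lambda_k).$$

For $s\in[-2,2]$, define $[s]$ and $z(s)\in[0,Z]$ by
$$[s]=\min\big(1,\max(|s|,e^{-Z\ell})\big)=e^{-\ell z(s)}.$$
We need three estimates, all uniform in $s$.

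*Input.* We claim that
$$\|u(s)\|^2\le(2+8\nu)\,\ell\,A(z(s))+O(1).\tag{12}$$
Since $u(0)=0$, we may write $s=\pm e^{-\ell z}$ with $z\in\mathbb R$. Then $A(z)=A(z(s))$, because both vanish when $z\notin[0,Z]$. Put $v_k=k/\ell-\ell z$ and $\Psi(v)=\psi(\pm e^v)^2$. As $A$ is Lipschitz,
$$\|u(s)\|^2=\sum_{k\in\mathbb Z}A(z+v_k/\ell)\,\Psi(v_k)\le A(z)\sum_k\Psi(v_k)+\frac{O(1)}\ell\sum_k|v_k|\,\Psi(v_k).$$
The function $\Psi$ vanishes for $v\ge1$, and both $\Psi$ and $\Psi'$ are $O(e^{2v})$. So $\Psi$ and $|v|\Psi$ are integrable and have bounded variation. The points $v_k$ have spacing $1/\ell$, so the two sums are $\ell\int\Psi+O(1)$ and $O(\ell)$ respectively. Now (10) gives (12).

*Output.* Let $s'=-e^{-\ell}[s]$. Then $\chi(s'/\lambda_k)=1$ whenever $k\le\ell^2(z(s)+1)$. Comparing the sum of these $a_k^2$ with an integral gives
$$\|g(s')\|^2\ge\ell^2B(z(s)+1)-O(1).\tag{13}$$

*Variation.* Only coordinates with $\lambda_k\ge|s|/2$ vary at time $s$, and every $\lambda_k$ exceeds $e^{-Z\ell}$. Since $a_k=O(1)$ and $\sqrt d=O(\ell)$, almost every $s$ satisfies
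$$\|\dot g(s)\|+\|\dot u(s)\|\le O(\ell)/[s].\tag{14}$$

Put $\varepsilon_\ell=(1+\eta)^2\sqrt{2/(e\ell)}$. By (9) and (11)–(13),
$$\|u(s)\|^2\le(1+o(1))\,\frac{2(1+\eta)}{e\ell}\,\|g(s')\|^2 .$$
For large $\ell$ and all $s$, we therefore have
$$\|u(s)\|\le\frac{\varepsilon_\ell}{1+\eta}\|g(s')\|,\qquad\|g(s')\|=\Omega(\ell).\tag{15}$$

**Step 4: shifts and rotations.** Define a grid by $s_0=-2$ and $s_{m+1}=\min(2,\ s_m+\ell^{-3}e^{-\ell}[s_m])$, stopping at $2$. The map $s\mapsto[s]$ is $1$-Lipschitz, so $[s]$ is within a factor $2$ of $[s_m]$ on $I_m=[s_m,s_{m+1}]$. Each interval except possibly the last thus contributes at least $\ell^{-3}e^{-\ell}/2$ to $\int_{-2}^2ds/[s]=O(\ell)$. Hence there are $O(\ell^4e^\ell)$ intervals.

For the interval $I_m$, put $s_m'=-e^{-\ell}[s_m]$ and $H=\|g(s_m')\|$. Use the shift $\tau=s_m'-s_m$. For $s\in I_m$, the time $s+\tau$ is within $\ell^{-3}|s_m'|$ of $s_m'$. So (14) gives
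$$\|g(s+\tau)-g(s_m')\|+\|u(s)-u(s_m)\|=O(\ell^{-2}).\tag{16}$$

Pair this shift with $2d+1$ orthogonal matrices. The first $2d$ send $g(s_m')$ to $H$ times the signed coordinate vectors. The last sends it to $Hu(s_m)/\|u(s_m)\|$, and is arbitrary if $u(s_m)=0$. Over all intervals, this makes $Q=O(\ell^6e^\ell)$ pairs.

Fix $s\in I_m$ and a unit vector $n$. Let $M$ be the maximum of $\langle n,Rg(s_m')\rangle$ over these $2d+1$ matrices $R$. The first $2d$ matrices give $M\ge H/\sqrt d=\Omega(1)$. The last matrix and (15) give $\langle n,u(s_m)\rangle\le\varepsilon_\ell M/(1+\eta)$.

For large $\ell$ we have $M-O(\ell^{-2})>0$. By (16), for every $\varepsilon\ge\varepsilon_\ell$, the left side of (2) is then at least
$$\varepsilon_\ell\big(M-O(\ell^{-2})\big)-\frac{\varepsilon_\ell M}{1+\eta}-O(\ell^{-2})=\Omega(\ell^{-1/2})-O(\ell^{-2}).$$
This is positive for large $\ell$, uniformly in $s$ and $n$. So (2) holds.

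Finally, add $\frac\alpha2\|w\|^2$ to $f$ and keep the same curve. This changes $g$ and $u$ by at most $\alpha\max_s\|x(s)\|$. For small $\alpha>0$, condition (2) survives with half the margin, and the loss becomes strongly convex with minimizer $0$. □

### A.7 Proof of Theorem 3

**(a)** Choose $\eta'\in(0,1)$ with $(1+\eta')^2<1+\eta$, and put $\ell=\lfloor\ln\Delta-7\ln\ln\Delta\rfloor$. Since $\ell\sim\ln\Delta$, for large $\Delta$ we have $\varepsilon\ge(1+\eta')^2\sqrt{2/(e\ell)}$. Lemma 4 gives a relay orbit of size $Q=O_\eta(\Delta/\ln\Delta)$, so $3Q\le\Delta$ for large $\Delta$. Now apply Lemma 3. Rescaling and orthogonal changes of variable preserve strong convexity and the minimizer $0$.

**(b)** Put $\varepsilon_0=100/\sqrt\Delta\le1$. Let $b$ be a smooth $2\pi$-periodic function with values in $[0,1]$, equal to $1$ on $[0,\varepsilon_0/8]$, and supported in an arc of length $\varepsilon_0/4$. Choose $c$ so that $-b+c(1-b)$ has mean zero. Then $0<c\le\varepsilon_0/8$. Let $\Phi$ be a periodic primitive of this function, so that $-1\le\Phi'\le\varepsilon_0/8$.

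Let $f$ be smooth and compactly supported on $\mathbb R^2$, and equal to $\Phi$ of the polar angle near the unit circle. Define $x=(\cos\alpha,\sin\alpha)$ by
$$\dot\alpha=\varepsilon_0/4-\Phi'(\alpha),\qquad\alpha(0)=0 .$$
Then $\varepsilon_0/8\le\dot\alpha\le5/4$, so $x$ is periodic with period $P\le16\pi/\varepsilon_0$. Moreover $\|u\|\equiv\varepsilon_0/4$, and $\|g(s)\|=1$ for $0\le s\le\varepsilon_0/16$.

Use the shifts $-m\varepsilon_0/16$ for $0\le m<\lceil16P/\varepsilon_0\rceil$, each with the four rotations by multiples of $\pi/2$. For every $s$, some shift $\tau$ has $\|g(s+\tau)\|=1$. The left side of (2) is therefore at least $\varepsilon/\sqrt2-\varepsilon_0/4>0$. Finally,
$$3Q\le12\lceil256\pi/\varepsilon_0^2\rceil\le10^4/\varepsilon_0^2=\Delta,$$
and Lemma 3 applies.

**(c)** Let $\gamma<1$ and $w_1^0=-w_2^0\ne0$. By symmetry, $w_1^t=-w_2^t$ for all $t$. If $4(w_1^t)^2\ge\sigma$, both messages are rejected, and the models are multiplied by $1-\gamma\mu>0$. Otherwise both are accepted, and the models are multiplied by $1+\gamma(1-2\mu)\ge1$. So $|w_1^t|$ is never zero, and it does not decrease when it is below $\sqrt\sigma/2$. Hence $g_1^t=w_1^t$ does not tend to $0$. □
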